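# The Bit Rate of Exact Agreement in Dynamic Max-Consensus over Anonymous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dynamic max-consensus, agents track the largest of their reference signals, each of which moves by at most $\Pi$ per step. On networks of diameter at most $\Delta$, the exact protocol of Deplano, Franceschelli and Giua keeps all estimates identical and within $(\Delta+1)\Pi$ of the maximum, using $\Delta+1$ numbers per message. We ask how many bits per message are needed to keep the estimates identical when the error may be $(\Delta+\sigma)\Pi$. We consider deterministic anonymous broadcast protocols with a common clock. They must converge in a fixed time on all networks of diameter at most $\Delta$, of any size, for signals in $[0,R\Pi]$ with $R\ge3\Delta$. On undirected networks with $1\le\sigma\le\sqrt\Delta$, we prove that $\Omega(\Delta/\sigma^{3/2})$ bits are necessary, whatever coding and memory are used. For $3\le\sigma\le\Delta$, we give a protocol that uses $O(\Delta\sigma^{-3/2}\log\sigma+\log R)$ bits. It also works on directed networks, where the lower bound holds for all $1\le\sigma\le\Delta$. On undirected networks with $\sqrt\Delta<\sigma\le\Delta$ we prove the weaker bound $\Omega(\Delta^{3/2}/\sigma^{5/2})$.

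**Index Terms.** Dynamic consensus, anonymous networks, data rate, lower bounds.

## I. Introduction

Agents that act jointly on an estimate, for example by switching mode when it crosses a threshold, need to hold the same estimate at the same time. Accuracy alone does not provide this. The two dynamic max-consensus protocols of Deplano, Franceschelli and Giua [1] illustrate the difference. Their approximate protocol (ADMC) sends one number per step, and its estimates differ from agent to agent. Their exact protocol (EDMC) makes all estimates equal, with error $(\Delta+1)\Pi$, but sends $\Delta+1$ numbers per step. This paper studies how far the messages of EDMC can be shortened without giving up agreement.

**Literature review.** Later work on dynamic max-consensus has added self-tuning [2], protocols based on distributed optimization [3], and finite-time tracking in continuous time [4]. Maximum tracking with little memory is possible when the inputs eventually stop changing [5]. Maxima can be pipelined towards one sink when the nodes know their distances to it [6]. Trade-offs between time and bandwidth for a single computation are studied in [7], and one-bit messages in anonymous dynamic networks in [8]. The topology-dependent bounds of [9], [10] determine completion times up to multiplicative factors, whereas our question concerns the additive excess over the diameter. We know of no earlier lower bound on the message length needed to track a moving maximum in agreement.

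Several ideas below come from elsewhere. The analysis of our protocol adapts the pipelining argument of Topkis [11]. The use of covering graphs against anonymous protocols is due to Angluin [12]. That simultaneous agreement can rest only on common knowledge underlies [13]. Our count at a single congested node is a combinatorial form of the acyclic bound in index coding [14].

**Main contribution.** Allow an error of $(\Delta+\sigma)\Pi$. Running EDMC on every $\sigma$-th sample takes about $\Delta/\sigma$ numbers per message, while counting bits at one bottleneck gives a lower bound of order $\Delta/\sigma^2$. We show that neither exponent is the right one. For deterministic anonymous protocols, in the worst case over networks of diameter at most $\Delta$, the rate is $\Delta/\sigma^{3/2}$, up to a factor $\log\sigma$ and an additive $\log R$. This holds for $3\le\sigma\le\sqrt\Delta$ on undirected networks and for $3\le\sigma\le\Delta$ on directed ones, provided $R\ge3\Delta$. The main step is a construction in which the delays at many bottlenecks add up along one path, for every scheduling and coding rule.

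## II. Anonymous Networks with Finite Messages

The network is a finite graph $\mathcal G=(V,E)$, undirected unless stated otherwise. Agent $i$ hears the agents in $\mathcal N^i$, and $d(j,i)$ is the length of a shortest path from $j$ to $i$. A *$B$-bit protocol*, $B\ge1$, consists of a common initial state and rules

$$
\mu^i_k=\psi_k(x^i_k)\in\{0,1\}^B,\qquad y^i_k=\eta_k(x^i_k),\qquad x^i_{k+1}=f_k\big(x^i_k,u^i_k,\{\!\{\mu^j_k:j\in\mathcal N^i\}\!\}\big).
$$

Here $x^i_k$ is the state, $u^i_k$ the input, $\mu^i_k$ the broadcast message and $y^i_k$ the estimate. Double braces denote a multiset. The rules are deterministic and the same for all agents. They may depend on $k$ and on the problem parameters, and the state space is unrestricted.

**Lemma 1 (Locality).** Consider two runs on the same graph, a set $Z$ of nodes, a node $i\notin Z$ and a time $k$. Let $d_Z$ be the distance after deleting $Z$. Suppose that every $j\in Z$ sends the same messages up to time $k-d(j,i)$, and every $j\notin Z$ has the same inputs up to time $k-1-d_Z(j,i)$. Then $i$ has the same states up to time $k$.

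*Proof.* Use induction on $k$. The hypothesis for $(i,k)$ implies the hypothesis at time $k-1$ for $i$ and for each node of $\mathcal N^i\setminus Z$. Hence all arguments of $f_{k-1}$ at $i$ coincide. ∎

In particular, a change in the input of $j$ that begins at time $\beta$ leaves the states of $i$ unchanged up to time $\beta+d(j,i)$.

## III. Problem Statement

Fix $\Pi>0$ and positive integers $\Delta$, $\sigma$ and $R$. Write $\bar u_k=\max_i u^i_k$.

**Assumption 1.** The graph is fixed and $d(j,i)\le\Delta$ for all $i,j$.

**Assumption 2.** The inputs satisfy $u^i_k\in[0,R\Pi]$ and $|u^i_{k+1}-u^i_k|\le\Pi$.

**Problem 1.** Find a $B$-bit protocol and a convergence time $T^c$ such that, for all graphs and inputs satisfying Assumptions 1–2, all agents $i,j$ and all $k\ge T^c$,

$$y^i_k=y^j_k,\tag{1}$$

$$|y^i_k-\bar u_k|\le(\Delta+\sigma)\Pi.\tag{2}$$

EDMC outputs $\bar u_{k-\Delta-1}$ at every agent, so it satisfies (1) and (2) with $\sigma=1$, using real-valued messages. The problem for the minimum is equivalent by symmetry.

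**Remark 1.** Condition (2) alone is cheap. Take $\Pi=1$ and run ADMC on rounded inputs:

$$x^i_0=0,\qquad x^i_{k+1}=\max\Big\{\lfloor u^i_k\rfloor,\ \max_{j\in\mathcal N^i\cup\{i\}}x^j_k-1\Big\}.$$

Induction gives $x^i_k\le\bar u_k+1$. If $k>\Delta$ and the current maximizer $j$ is at distance $d$, then $x^i_k\ge\lfloor u^j_{k-1-d}\rfloor-d\ge\bar u_k-2\Delta-2$. Thus $x^i_k+\Delta$ satisfies (2) with $\sigma=2$, using $\lceil\log_2(R+1)\rceil$ bits. The lower bounds below therefore measure the cost of agreement.

## IV. A Protocol with Short Messages

Choose an integer $w\ge1$ and put

$$H=\Delta+w^2+1,\qquad K=\lceil H/w^3\rceil,\qquad P=Kw^3.$$

Sample $s=0,1,\dots$ is taken at time $sw^2$. Samples are grouped into *blocks* of $w$ consecutive samples, and blocks into *epochs* of $K$ consecutive blocks. Epoch $e$ thus starts at time $eP$.

For each sample of the current and previous epochs, an agent stores two integers. The first, $z_s$, is its lower bound on the rounded maximum. The second, $\hat z_s$, is the last value it has broadcast for that sample.

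> **Protocol 1: Block Dynamic Max-Consensus (BDMC)**
>
> **Input:** $\Delta$, $\Pi$ and the block length $w$.
>
> **Output:** $y^i_k=w^2\Pi\, z_s$ with $s=\lfloor(k-H)/w^2\rfloor$, for $k\ge H$.
>
> At each time $k$, agent $i$ performs these steps.
>
> 1. If $k=eP$, discard epoch $e-2$ and set $z_s=\hat z_s=0$ throughout epoch $e$.
> 2. In each stored block, among the samples with $z_s>\hat z_s$, select the first with the largest $z_s$. If there is none, select the first sample of the block. Broadcast $(s,z_s)$ and set $\hat z_s\gets z_s$.
> 3. For each received pair $(s,\theta)$, set $z_s\gets\max\{z_s,\theta\}$.
> 4. If $k=sw^2$, set $z_s\gets\max\{z_s,\lfloor u^i_k/(w^2\Pi)\rfloor\}$.
> 5. Set $z_s\gets\max_{s'}(z_{s'}-|s-s'|)$ for all $s$, where $s'$ ranges over the epoch of $s$.

**Theorem 1 (BDMC Protocol: Tracking Error and Bit Rate).** Under Assumptions 1–2, on undirected or directed graphs, Protocol 1 satisfies (1) and

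$$|y^i_k-\bar u_k|\le(\Delta+3w^2)\Pi\tag{3}$$

for all $k\ge H$. Its messages can be encoded in

$$B=2K\lceil\log_2(4w^2)\rceil+2\lceil\log_2(R+1)\rceil\tag{4}$$

bits. For $3\le\sigma\le\Delta\le R$, the choice $w=\lfloor\sqrt{\sigma/3}\rfloor$ solves Problem 1 with $B=O(\Delta\sigma^{-3/2}\log\sigma+\log R)$.

*Proof.* See the Appendix. ∎

**Corollary 1 (BDMC Protocol: Steady State Error).** Suppose that each message may also carry one exact input value. Then the output can be modified so that (1) and (3) hold for $k\ge P$, and the error is zero once the inputs have been constant for $2P$ steps.

*Proof.* During epoch $e$, run ordinary max-consensus on the values $u^i_{eP}$. Since $P\ge\Delta+1$, all agents know $\bar u_{eP}$ when the epoch ends. During epoch $e+1$ they output the point of $[y^i_k,y^i_k+w^2\Pi]$ nearest to $\bar u_{eP}$.

The proof of Theorem 1 shows that every point of this interval satisfies (3), and that it contains $\bar u_{sw^2}$ for a sample with $eP\le sw^2\le k$. If the inputs have been constant since time $eP$, the output is therefore $\bar u_k$. ∎

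No epoch uses data from an earlier one, so the protocol also applies to the open networks of [1]. Let arriving agents know the clock and start with zero variables. If the graph changes at time $k_0$ and then satisfies Assumption 1, conditions (1) and (3) hold again from time $k_0+P+H$.

As an example, take $\Delta=1000$ and $R=2^{16}-1$. EDMC on 16-bit values sends 16,016 bits per message. With $w=4$, formula (4) gives 224 bits, and the error bound grows by less than 5%.

## V. Lower Bounds

In Protocol 1, a block spans $w^3$ time steps and about $w^2$ competing updates can delay its correct values. One might hope to avoid this delay with better priorities or with coding. The following results limit any such gain.

### A. Undirected Networks

**Theorem 2 (Undirected Networks: Bit Rate).** There is an absolute constant $c>0$ such that, for $1\le\sigma\le\Delta$ and $R\ge3\Delta$, every protocol solving Problem 1 on undirected graphs has

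$$B\ \ge\ c\,\min\left\{\frac{\Delta}{\sigma^{3/2}},\ \frac{\Delta^{3/2}}{\sigma^{5/2}}\right\}.$$

*Proof.* See the Appendix. ∎

The first term is the smaller one when $\sigma\le\sqrt\Delta$. In particular, any protocol that keeps agreement and exceeds the error of EDMC by only $O(\Pi)$ needs messages of length $\Omega(\Delta)$.

### B. Directed Networks

**Theorem 3 (Directed Networks: Bit Rate).** There is an absolute constant $c>0$ such that, for $1\le\sigma\le\Delta$ and $R\ge3\Delta$, every protocol solving Problem 1 on directed graphs has $B\ge c\,\Delta/\sigma^{3/2}$.

*Proof.* See the Appendix. ∎

**Corollary 2 (Logarithmic Messages).** Let $R\ge3\Delta$ be polynomial in $\Delta$, and let $B=\lceil C\log R\rceil$ for a sufficiently large constant $C$. Up to logarithmic factors, the least achievable $\sigma$ is $\Delta^{2/3}$ on directed graphs, and lies between $\Delta^{3/5}$ and $\Delta^{2/3}$ on undirected graphs.

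*Proof.* Apply Theorem 1 with $\sigma=\lceil\Delta^{2/3}\rceil$, and solve Theorems 2 and 3 for $\sigma$. ∎

**Table I. Summary, for $R\ge3\Delta$.**

| Protocol | Agreement | Error | Message length | Range |
|---|---|---|---|---|
| ADMC, shifted | no | $(\Delta+2)\Pi$ | $O(\log R)$ bits | |
| EDMC | yes | $(\Delta+1)\Pi$ | $\Delta+1$ reals | |
| BDMC | yes | $(\Delta+\sigma)\Pi$ | $O(\Delta\sigma^{-3/2}\log\sigma+\log R)$ bits | $3\le\sigma\le\Delta$ |
| Any, undirected | yes | $(\Delta+\sigma)\Pi$ | $\Omega(\Delta\sigma^{-3/2})$ bits | $1\le\sigma\le\sqrt\Delta$ |
| Any, undirected | yes | $(\Delta+\sigma)\Pi$ | $\Omega(\Delta^{3/2}\sigma^{-5/2})$ bits | $\sqrt\Delta\le\sigma\le\Delta$ |
| Any, directed | yes | $(\Delta+\sigma)\Pi$ | $\Omega(\Delta\sigma^{-3/2})$ bits | $1\le\sigma\le\Delta$ |

## VI. Conclusions

For deterministic anonymous protocols, messages of length linear in $\Delta$ are unavoidable at the accuracy of EDMC. An excess error $\sigma\Pi$ reduces the required length by a factor of about $\sigma^{3/2}$, within the ranges of Table I.

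Two gaps remain: the logarithmic terms, and undirected networks with $\sigma>\sqrt\Delta$. Our hard networks have up to $\Delta^{O(\Delta)}$ agents and large degrees. The lower bounds therefore do not cover networks of polynomial size or bounded degree. Nor do they cover randomized protocols or agents with identifiers.

## Appendix

### Proof of Theorem 1

Let $Q_s=\lfloor\bar u_{sw^2}/(w^2\Pi)\rfloor$. Assumption 2 gives $|Q_s-Q_{s'}|\le|s-s'|$. Hence every step of the protocol preserves

$$0\le\hat z_s\le z_s\le Q_s,$$

and both variables are nondecreasing while stored. Write $z^i_{s,k}$ and $\hat z^i_{s,k}$ for their values at agent $i$ just before the broadcast at time $k$.

• *Delivery.* Fix $s$. We show that $z^i_{s,k}=Q_s$ whenever $k\ge sw^2+H$ and $s$ is stored. This is clear if $Q_s=0$, so assume $Q_s\ge1$. Some agent $j$ has $z^j_{s,k_1}=Q_s$ at time $k_1=sw^2+1$. Summing over the block of $s$, define

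$$\Phi^i_k=\sum_{s'}\big(\hat z^i_{s',k}-Q_s+1\big)^+,$$

where $(\cdot)^+$ is the positive part. We claim that

$$\hat z^i_{s,k}<Q_s\quad\Longrightarrow\quad\Phi^i_k\ge k-k_1-d(j,i).\tag{5}$$

This is trivial for $k\le k_1+d(j,i)$. For the induction step, let $k\ge k_1+d(j,i)$ and $\hat z^i_{s,k+1}<Q_s$.

Suppose first that some $s'$ in the block has $z^i_{s',k}>\hat z^i_{s',k}$ and $z^i_{s',k}\ge Q_s$. Then the selected sample has both properties. So $\Phi^i_{k+1}\ge\Phi^i_k+1$, and (5) follows at time $k+1$.

Otherwise, $z^i_{s',k}=\hat z^i_{s',k}$ whenever $z^i_{s',k}\ge Q_s$. In particular $z^i_{s,k}<Q_s$, so $i\ne j$. Choose $i'\in\mathcal N^i$ with $d(j,i')=d(j,i)-1$. Agent $i$ has received everything that $i'$ has sent, so $z^i_{s',k}\ge\hat z^{i'}_{s',k}$ for all $s'$. Therefore $\hat z^{i'}_{s,k}<Q_s$ and

$$\Phi^i_{k+1}\ge\Phi^i_k\ge\Phi^{i'}_k\ge k+1-k_1-d(j,i).$$

This proves (5).

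Each term of $\Phi^i_k$ is at most $w$, and the term $s'=s$ vanishes if $\hat z^i_{s,k}<Q_s$. In that case $\Phi^i_k<w^2$, and (5) forces $k<k_1+\Delta+w^2=sw^2+H$, as required.

• *Error.* For $k\ge H$, the sample $s=\lfloor(k-H)/w^2\rfloor$ is stored, because $P\ge H$ and $w^2$ divides $P$. So all agents output $y=w^2\Pi Q_s$. The interval $[y,y+w^2\Pi]$ contains $\bar u_{sw^2}$, and $k-sw^2\le\Delta+2w^2$. Every point of the interval is thus within $(\Delta+3w^2)\Pi$ of $\bar u_k$.

• *Encoding.* By step 5, the values selected in consecutive blocks of an epoch differ by less than $2w$. For each of the two epochs, send the first selected value in full. For each block, send the position of the selected sample and the difference from the preceding value. This leaves at most $4w^2$ possibilities per block, which gives (4). ∎

### Proof of Theorem 2

Scale so that $\Pi=1$. Fix a protocol solving Problem 1 and write $T_0=T^c$. Put $h=2\sigma+3$ and $\Delta_0=\Delta-2$. For an even integer $W$ with $2\le W\le4\sqrt h$, define

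$$L=W^2/2,\qquad g=\lceil16h/W^2\rceil,\qquad m=2gB,\qquad\Lambda=g(L+1),$$

$$t_\ell=T_0+3mWh+\ell\Lambda,\qquad\rho=t_L+g-T_0.$$

Then $8h\le gL\le16h$. We assume $\rho+1\le\Delta_0$ and derive a contradiction in Steps 1–7.

The idea is to make $m$ pulses reach a node together, so that half of them are delayed there by $g$ steps. We arrange many such meetings so that one pulse is delayed at least $L/4$ times.

**Step 1: agreement fixes the output.** Consider a graph satisfying Assumption 1 in which every agent $j$ has an agent $i$ with $d(j,i)\ge\Delta_0$. Suppose that $\tau\ge T_0$ and all inputs at time $\tau$ lie in $[\Delta,2\Delta]$. We claim that the common output at time $k^*=\tau+\Delta_0+1$ satisfies

$$|y_{k^*}-\bar u_\tau|\le\sigma+1.\tag{6}$$

Change the input of one agent $j$ after time $\tau$, respecting Assumption 2. By Lemma 1, its distant agent keeps the same output at time $k^*$. By (1), so does every agent. Repeating this for each $j$ shows that $y_{k^*}$ does not depend on any input after time $\tau$.

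We may thus let all inputs rise at rate 1 until $k^*$, or let them all fall at rate 1. Both choices stay in $[0,3\Delta]$, and they give $\bar u_{k^*}=\bar u_\tau\pm(\Delta-1)$. Applying (2) to both yields (6).

**Step 2: pulses.** A *pulse* $(a,n)$ has a *window* $a\in\{1,\dots,m\}$ and a number $n=(q-1)W+p$, where $1\le p,q\le W$. Its *level* is $q$ and its *apex time* is

$$\tau=T_0+(3a-2)Wh+ph.$$

A *source* carrying this pulse has one of two inputs:

$$u^{\rm on}_k=\Delta+(qh-|k-\tau|)^+,\qquad u^{\rm off}_k=\min\{u^{\rm on}_k,\ \Delta+(q-1)h\}.$$

They first differ at time $\beta=\tau-h+1$. We write $\tau_j$ and $\beta_j$ for these times at source $j$. Nodes that are not sources have the constant input $\Delta$. All these inputs satisfy Assumption 2 and lie in $[\Delta,2\Delta]$, since $Wh\le\rho$.

A pulse of window $a$ exceeds $\Delta$ only for $3(a-1)Wh<k-T_0<3aWh$. At the apex time of $(a,n)$, every pulse $(a,n')$ with $n'<n$ has value at most $\Delta+(q-1)h$. Indeed, it either has a lower level, or has the same level and an apex at least $h$ steps earlier.

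**Step 3: a forest.** A *cell* is a pair $v=(\ell,\zeta)$ with $\ell\in\{1,\dots,L\}$ and $\zeta\in\{1,\dots,L\}^m$. We call $\ell$ its *stage* and put $n_a(v)=\ell+\zeta_a\le W^2$. The *$a$-successor* of $v$ is $(\ell+1,\zeta-\mathbf e_a)$, if this is a cell, where $\mathbf e_a$ is the $a$-th unit vector. Passing to the $a$-successor preserves $n_a$ and increases every other $n_b$ by one.

Build a graph on the cells as follows, using new nodes for each path.

- Join each cell to each of its successors by two paths, a *long link* of length $\Lambda$ and a *short link* of length $\Lambda-g$.
- If $v=(\ell,\zeta)$ has no $a$-predecessor, create a source $j$ carrying $(a,n_a(v))$. Join it to $v$ by a *feeder* path of length $t_\ell-\beta_j\ge\Lambda$.
- Attach an infinite ray to every cell and every source.

Let $\mathcal T$ be the universal cover of this graph, taken component by component. It is a forest without leaves, of maximum degree at most $4m+1$. Copies of a source carry the same pulse. Any two copies of a cell are related by an automorphism that preserves all of this structure.

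Suppose the path from a source $j$ to a cell copy $v$ of stage $\ell$ enters its first cell at stage $\ell_0$ and traverses $\kappa$ links backwards. It then traverses $\kappa+\ell-\ell_0$ links forwards, so

$$\beta_j+d(j,v)\ge t_\ell-g(L-1)+2\kappa(\Lambda-g).\tag{7}$$

Call $j$ *upstream* of $v$ if $\kappa=0$. In that case we also have

$$\beta_j+d(j,v)\le t_\ell.\tag{8}$$

Put $D=2((4m)^\rho+1)$. In a *padded run*, a node of degree $d$ receives its neighbors' messages together with $D-d$ copies of its own message. Lemma 1 holds for padded runs. Up to time $T_0$ all nodes share one state, which does not depend on the graph. Step 6 will realize padded runs as ordinary ones.

A *scenario* is a finite set of sources of $\mathcal T$. It specifies the padded run in which exactly those sources are on.

**Step 4: delays add up.** An *$a$-pair* at a cell copy $v$, with *horizon* $t$, consists of two scenarios $S^0,S^1$ of sources upstream of $v$ and a *marked* source $j^*\in S^1\setminus S^0$, such that:

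1. The source $j^*$ carries $(a,n_a(v))$. Every other source in $S^0\cup S^1$ carries a pulse $(b,n)$ with $n\le n_b(v)$, and the inequality is strict if $b=a$.
2. Every source in $S^0\triangle S^1$ other than $j^*$ has a window $b>a$.
3. Node $v$ sends the same messages up to time $t$ in both scenarios.

The *lag* of the pair is $t-\beta_{j^*}-d(j^*,v)$. An *$a$-line* is a maximal chain of $a$-successors.

**Lemma 2.** There are sets $J(v)\subseteq\{1,\dots,m\}$ with $|J(v)|\ge m/2$, one for each cell, with the following property. For every $a$, every copy of $v=(\ell,\zeta)$ has an $a$-pair whose horizon is $t_\ell+g$ if $a\in J(v)$ and $t_\ell$ otherwise. Its lag is $g$ times the number of cells $v'$ with $a\in J(v')$ on the $a$-line of $v$, up to and including $v$.

*Proof.* Use induction on $\ell$. By symmetry it suffices to treat one copy of the cell, which we also call $v$. For each window $b$, choose a node $v_b$ and a pair $(S^0_b,S^1_b)$ as follows.

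- If the cell has a $b$-predecessor $v'$, follow the short link back to a copy $v_b$ of $v'$ when $b\in J(v')$, and the long link otherwise. Take the $b$-pair at $v_b$ given by induction.
- Otherwise let $v_b$ be the source on the feeder of window $b$. Take $(\emptyset,\{v_b\})$, with marked source $v_b$, horizon $\beta_{v_b}$ and lag zero.

Put $\lambda_b=d(v_b,v)\ge gL$. In both cases the horizon at $v_b$ is exactly $t_\ell-\lambda_b$. The marked source carries $(b,n_b(v))$, and every unmarked source in the pair carries some $(b',n)$ with $n<n_{b'}(v)$. The $m$ pairs lie upstream of $v$, in different branches at $v$.

For $\xi\in\{0,1\}^m$, let $S(\xi)=\bigcup_bS^{\xi_b}_b$. If a source $j$ belongs to a pair other than the $b$-th, then (7) gives

$$\beta_j+d(j,v_b)\ge t_\ell-gL+\lambda_b\ge t_\ell-\lambda_b.\tag{9}$$

Thus, up to its horizon, $v_b$ sends the same messages under $S(\xi)$ as under $S^{\xi_b}_b$. By property 3, these messages do not depend on $\xi$. Lemma 1 with $Z=\{v_1,\dots,v_m\}$ now shows that the messages of $v$ up to time $t_\ell$ do not depend on $\xi$.

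In the next $g$ steps, $v$ sends $gB=m/2$ bits. These bits are the same on some set $\Xi\subseteq\{0,1\}^m$ with $|\Xi|\ge2^{m/2}$. Let $J(v)$ be the set of indices that occur as the first differing coordinate of two members of $\Xi$. Distinct members differ somewhere in $J(v)$, so $|\Xi|\le2^{|J(v)|}$. Hence $|J(v)|\ge m/2$.

For $a\in J(v)$, choose $\xi,\xi'\in\Xi$ that first differ at $a$, with $\xi_a=0$. For $a\notin J(v)$, take $\xi=0$ and $\xi'=\mathbf e_a$. Mark the marked source of the $a$-th pair. Then $(S(\xi),S(\xi'))$ has properties 1 and 3 with the stated horizon. Property 2 holds because only pairs with $b\ge a$ are switched. The lag increases by $g$ if $a\in J(v)$ and is otherwise unchanged. ∎

There are $L^{m+1}$ cells, so at least $mL^{m+1}/2$ pairs $(v,a)$ have $a\in J(v)$. Every $a$-line starts at a cell with $\ell=1$ or $\zeta_a=L$, so there are at most $2mL^m$ lines in total. Some $a$-line therefore contains at least $L/4$ cells with $a\in J(v)$.

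We obtain a cell copy $o$, of some stage $\ell$, with an $a$-pair $(S^0,S^1,j^*)$ of horizon $t^*\in\{t_\ell,t_\ell+g\}$ and lag at least $gL/4\ge2h$. From now on we use only the tree containing $o$. Let $(a,n)$, $q$ and $\tau$ be the pulse, level and apex time of $j^*$.

**Step 5: making the marked pulse decisive.** Let $j$ carry a pulse $(a,n')$ of level $q'>q$. By property 1 it is off in both scenarios. Cap its input at $\Delta+(q-1)h$ in both. This changes nothing before time $\beta_j-(q'-q)h$.

The function $n_a$ does not decrease along a forward link, and drops by at most one along a backward link. So the path from $j$ to $o$ has $\kappa\ge n'-n\ge q'-q\ge1$ backward links. By (7),

$$\beta_j-(q'-q)h+d(j,o)\ge t_\ell-g(L-1)+\kappa(2gL-h)\ge t_\ell+g\ge t^*.$$

We can therefore cap all such sources without changing the messages of $o$ up to time $t^*$.

Now every node other than $j^*$ has input at most $\Delta+(q-1)h$ at time $\tau$. For sources of window $a$ that are on, this follows from property 1 and Step 2. For those that are off, it follows from the definition and the cap. All remaining nodes have input $\Delta$. Hence the maxima in the two scenarios satisfy

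$$\bar u^{(1)}_\tau-\bar u^{(0)}_\tau=h.\tag{10}$$

**Step 6: a finite network.** Delete the ray of $o$ and keep the remaining nodes within distance $\rho$ of $o$. By (8), this keeps all sources upstream of $o$. Join all nodes at distance $\rho$ to a new node $\omega$. Join $\omega$ to $o$ by a *return path* of length $2\Delta_0-\rho-1\ge\Delta_0$. Give the new nodes input $\Delta$, and call the graph $\mathcal H$.

The ball of radius $\rho$ around $o$ is the same in $\mathcal H$ as in $\mathcal T$, with the return path replacing the ray. All states coincide at time $T_0$, and $t^*\le T_0+\rho$. So in the padded runs on $\mathcal H$, node $o$ still sends the same messages in both scenarios up to time $t^*$. Equation (10) also still holds.

Assign each node a *layer* in $\mathbb Z/(2\Delta_0)$. A tree node has layer equal to its depth, $\omega$ has layer $\rho+1$, and the layers continue along the return path. Adjacent nodes lie in consecutive layers and every layer is occupied. Hence every node has another at distance at least $\Delta_0$.

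Since $\mathcal T$ has no leaves, every tree node lies on a path of length $\rho+1$ from $o$ to $\omega$. Two tree nodes are thus within distance $\rho+1$. Any other two nodes lie on a common cycle of length $2\Delta_0$. So $\mathcal H$ has diameter $\Delta_0$, and its degrees are at most $D/2$.

Take $D$ disjoint copies of $\mathcal H$. For each node $i$, add a simple $(D-\deg i)$-regular graph on its $D$ copies. Such a graph exists because $D$ is even, and it has diameter at most 2 because its degree is at least $D/2$. The resulting graph $\mathcal G$ has diameter at most $\Delta$, and Step 1 applies to it.

Give all copies of a node the same input. By induction on time they have the same state, so the ordinary run on $\mathcal G$ reproduces the padded run on $\mathcal H$.

**Step 7: the contradiction.** Put $k^*=\tau+\Delta_0+1$ and $d^*=k^*-t^*$. The lag bound gives $t^*>\tau+1$, and we have $t^*\le T_0+\rho<\tau+\rho$. Hence $0<d^*<\Delta_0$. Let $i^*$ be the node of the return path at distance $d^*$ from $o$.

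Apply Lemma 1 on $\mathcal H$ with $Z=\{o\}$. The messages of $o$ agree up to time $k^*-d^*=t^*$. For $j\in S^0\triangle S^1$, put $r_j=t^*-\beta_j-d(j,o)$. A path from $j$ to $i^*$ that avoids $o$ passes through $\omega$, so $d_Z(j,i^*)\ge2\Delta_0-d^*-d(j,o)$. Substitution gives

$$\beta_j+d_Z(j,i^*)-k^*\ge2(\tau_j-\tau)+r_j-2h.\tag{11}$$

For $j=j^*$, the right side is nonnegative because the lag is at least $2h$. Every other such $j$ has a later window, so $\tau_j-\tau\ge h$, and $r_j\ge0$ by (8).

Thus $i^*$ has the same output at time $k^*$ in both scenarios. By (6) and (10), $h\le2\sigma+2$, which is false.

**Step 8: choosing $W$.** We have shown that $\Delta\le\rho+2$ for every admissible $W$. Since $g\le32h/W^2$ and $gL\le16h$,

$$\Delta\le6gBWh+gL(L+1)+g+2\le\frac{192Bh^2}{W}+15hW^2.$$

Let $W_0=\min\{4\sqrt h,\sqrt{\Delta/(30h)}\}$. If $W_0\ge2$, take the largest even $W\le W_0$. Then $W\ge W_0/2$ and $15hW^2\le\Delta/2$, so

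$$B\ge\frac{\Delta W_0}{768h^2}.$$

As $h\le5\sigma$, this is the asserted bound. If $W_0<2$, then $\Delta<600\sigma$ and the bound follows from $B\ge1$. ∎

### Proof of Theorem 3

In the preceding proof, the links had to be long to keep information from travelling backwards too early. Directed links can be short.

Take the largest even $W\le4\sqrt h$, so that $g\le4$. Set $\Lambda=g+2$ and define the other parameters as before. Then $\rho=O(B\sigma^{3/2})$. It suffices to derive a contradiction from $3\rho\le\Delta_0$. Steps 1 and 2 are unchanged.

• *The forest.* In Step 3, direct every link towards the successor and every feeder towards its cell. Call the nodes of these paths, endpoints included, *core nodes*. In place of the earlier rays, attach two bidirectional rays to every core node.

Pad in-degrees to an even number $D$ that is at least twice every in-degree occurring below. It can be chosen in terms of $m$ and $\rho$ alone. Every core node also receives one copy of the *quiet message*, which is the message sent at that time in a padded run with all inputs equal to $\Delta$. This copy counts towards its in-degree.

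Lemma 2 holds with the same proof. Inequality (9) is not needed, because sources in other branches have no directed path to $v_b$. We obtain $o$, $(S^0,S^1,j^*)$ and $t^*$ as before.

Keep only the core nodes that have a directed path to $o$, together with their rays. No other node affects $o$. By (8), the retained core nodes have depth less than $\rho$. Since $n_a$ does not decrease along links, every retained source of window $a$ has level at most $q$. So (10) holds without any capping.

• *The finite network.* Take a bidirectional cycle with one node in each layer of $\mathbb Z/(2\Delta_0)$, all with input $\Delta$. Place each core node $i$ in layer $d(i,o)$, and add an arc to it from the cycle node one layer below. Run one ray of $o$ down to the cycle node $\omega^-$ of layer $-\rho$. Run every other ray up to the cycle node $\omega^+$ of layer $2\rho$.

The whole cycle is at directed distance at least $\rho$ from the sources. It therefore sends quiet messages up to time $T_0+\rho$, as did the ray nodes that $\omega^\pm$ replace. Hence the messages of $o$ up to time $t^*$ are unchanged.

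All arcs join consecutive layers, so every node has another at directed distance at least $\Delta_0$ from it. Every node in layers $-\rho,\dots,2\rho$ has paths to and from each of $\omega^\pm$ that are monotone in the layers. Two such nodes are therefore within distance $3\rho\le\Delta_0$. The distance between any other two nodes is the cyclic distance of their layers, which is at most $\Delta_0$.

The $D$-copy construction of Step 6, with in-degrees in place of degrees, now gives a graph to which Step 1 applies.

• *The contradiction.* Define $k^*$ and $d^*$ as in Step 7. Now $\rho<d^*<\Delta_0$. Let $i^*$ be the cycle node of layer $-d^*$, so that $d(o,i^*)=d^*$, and put $Z=\{o\}$. A path from a source $j$ to $i^*$ that avoids $o$ passes through $\omega^+$. Therefore

$$d_Z(j,i^*)\ge\min\{2\Delta_0-d^*-d(j,o),\ 3\rho+d^*\}.$$

For $j\in S^0\triangle S^1$, the first term is at least $k^*-\beta_j$ by the computation in (11). So is the second, because $\beta_j+\rho\ge t^*$. By Lemma 1, $i^*$ has the same output at time $k^*$ in both scenarios. This contradicts (6) and (10). ∎
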